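\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem*{theorem*}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Efficient and Strategyproof Extensions of Trading Cycles Rules to Preferences with Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aziz, Luo and Rizkallah showed that the probabilistic serial rule cannot be extended from strict to weak preferences without losing ex post efficiency or weak strategyproofness. We ask which assignment rules can be extended. We assume unit demand, at least as many objects as agents, and no outside option. We prove that \emph{every} deterministic rule that is Pareto optimal and group strategyproof for strict preferences has an extension to all weak preferences that is Pareto optimal and weakly group strategyproof. The result covers all hierarchical exchange and trading cycles rules, including those with brokers. The extension is computable in polynomial time from black-box access to the given rule. It follows that every fixed lottery over such rules has an ex post efficient and SD-strategyproof extension. We also prove that if the agents are placed in the roles of our extension uniformly at random, then their indifference classes have the same joint distribution as under random serial dictatorship. This carries the equivalence theorems of Knuth, of Abdulkadiro\u{g}lu and S\"onmez, and of Bade over to preferences with indifferences.
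\end{abstract}

\maketitle

\section{Introduction}

An assignment rule collects rankings of indivisible objects and gives one object to each agent. Most of what is known about such rules assumes that the rankings contain no ties. A designer who has chosen a rule on the strength of this theory, and who then meets agents with ties, needs an \emph{extension}: a rule for weak preferences that agrees with the chosen one whenever all reports are strict.

Aziz, Luo and Rizkallah~\cite{ALR} showed that a satisfactory extension need not exist. For three or more agents, no extension of the probabilistic serial rule (PS) of Bogomolnaia and Moulin~\cite{BM} keeps both ex post efficiency and weak strategyproofness, although PS has both properties for strict preferences. Thus the good behaviour of a rule can depend on the absence of ties.

Which rules survive the introduction of ties? Tie-breaking does not settle the matter, because there are profiles at which every way of breaking the ties gives an inefficient outcome (Example~\ref{ex}). Positive answers have been found for particular families, notably serial dictatorships and top trading cycles in housing markets. We give a positive answer for the whole class of Pareto optimal and group strategyproof deterministic rules. These are the \emph{trading cycles} rules of Pycia and \"Unver~\cite{PU}. In them an agent may own several objects, inheritance may depend on earlier trades, and an agent may broker an object without owning it.

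\begin{theorem*}
Suppose that there are at least as many objects as agents and no outside option. Every deterministic rule that is Pareto optimal and group strategyproof for strict preferences has an extension that is Pareto optimal and weakly group strategyproof for weak preferences. With uniformly random roles, this extension gives the same distribution of welfare as random serial dictatorship.
\end{theorem*}

The incentive property in the conclusion cannot be raised to group strategyproofness, which is incompatible with Pareto optimality on the full domain~\cite{Ehlers}. For random assignment, the theorem shows that the obstruction found for PS never arises for a fixed lottery over trading cycles rules.

\paragraph{Related Work}
P\'apai~\cite{Papai} introduced hierarchical exchange rules. Pycia and \"Unver~\cite{PU} and Bade~\cite{Bade} characterized all Pareto optimal and group strategyproof rules for strict preferences. We use only their description of the first round of such a rule and of an exceptional rule for three agents.

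For weak preferences, serial dictatorship was extended by Svensson~\cite{Svensson}; see also~\cite{BDE}. Efficient and strategyproof extensions of top trading cycles were found by Alcalde-Unzu and Molis~\cite{AM} and by Jaramillo and Manjunath~\cite{JM}, who also allow a social endowment. They were developed further in~\cite{AK,Plaxton,SS}, and Ahmad~\cite{Ahmad} studied their group incentives. The closest recent result is due to Kawase~\cite{Kawase}. He postpones the choice among tied objects and obtains an individually rational, Pareto optimal and weakly group strategyproof version of top trading cycles under matroid constraints. The idea of keeping satisfied agents flexible comes from this literature, and we claim no new existence result for housing markets. What is new is that an arbitrary prescribed trading cycles rule can be extended.

For strict preferences, top trading cycles from random endowments coincides with random serial dictatorship~\cite{Knuth,AS}. Carroll~\cite{Carroll} generalized this equivalence, and Bade~\cite{Bade} proved it for all Pareto optimal and group strategyproof rules. Our proof for weak preferences adapts Carroll's inclusion--exclusion argument.

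\section{Preliminaries}

There is a set $N$ of $n$ agents and a set $O$ of $m\ge n$ objects. A \emph{profile} $R$ gives each agent $i$ a complete and transitive relation $\succsim_i$ on $O$. A \emph{class} of $i$ is an indifference class of $\succsim_i$. A profile is \emph{strict} if all classes are singletons. A strict ranking \emph{refines} $\succsim_i$ if it arises from $\succsim_i$ by breaking ties.

An \emph{assignment} is an injection from $N$ to $O$. It is \emph{Pareto optimal} if no assignment is weakly better for all agents and strictly better for one. Its \emph{welfare vector} lists, for each agent, the class that contains his object. A \emph{partial assignment} $\sigma$ is a bijection from a set $N_\sigma\subseteq N$ to a set $O_\sigma\subseteq O$. We view assignments as sets of pairs.

A \emph{rule} maps profiles to assignments, and a \emph{strict rule} maps strict profiles to assignments. A rule \emph{extends} a strict rule if the two agree on strict profiles. A rule or strict rule is \emph{group strategyproof} if no coalition can misreport so that all its members weakly gain and one strictly gains. It is \emph{weakly group strategyproof} if no nonempty coalition can misreport so that all its members strictly gain. The case of one agent is \emph{strategyproofness}.

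We call a strict rule \emph{good} if it is Pareto optimal and group strategyproof. A good rule $f$ is \emph{monotonic}: $f(P')=f(P)$ whenever, for each $i$, every object ranked above $f(P)(i)$ in $P'_i$ is also ranked above it in $P_i$. To see this, change one ranking at a time. Strategyproofness keeps the object of the agent whose ranking changes. If another agent's object changed, these two agents could manipulate at one of the two profiles.

In a \emph{serial dictatorship}, the agents are considered in a fixed order. Each is promised his best class subject to the existence of an assignment that keeps all promises made so far. An assignment keeping all $n$ promises is then chosen. This rule is Pareto optimal and strategyproof, however the last choice is made. \emph{Random serial dictatorship} (RSD) draws the order uniformly.

We may regard the $n$ positions of a profile as \emph{roles}. To run a rule with \emph{random roles}, draw a uniform bijection from agents to roles, enter each agent's preference in his role, and give him the object assigned to that role. A rule is \emph{RSD-equivalent} if, at every profile, the resulting welfare vector has the same distribution as under RSD.

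A random rule is \emph{ex post efficient} if its outcome is always a lottery over Pareto optimal assignments. It is \emph{SD-strategyproof} if, for every object $o$, no misreport raises an agent's probability of receiving an object at least as good as $o$. This implies the weak SD-strategyproofness used in~\cite{ALR}.

\begin{example}[The familiar failure of tie-breaking]\label{ex}
Agents $1,2,3$ own $a,b,c$ respectively, and their preferences are
\[
\succsim_1:\ \{b,c\},a\qquad \succsim_2:\ a,c,b\qquad \succsim_3:\ a,b,c.
\]
Depending on how the tie is broken, top trading cycles gives the agents $(b,a,c)$ or $(c,b,a)$. These are Pareto dominated by $(c,a,b)$ and $(b,c,a)$ respectively.
\end{example}

A \emph{control structure} specifies an \emph{owner} for every object, with at most one exception $e$. If there is an exception, then $e$ has a \emph{broker} $k$, who owns nothing. The broker is \emph{permitted} to point to any object other than $e$, and the other agents to any object. Given a profile, let each object point to its owner or broker, and let each agent point to his best permitted object if it is unique. A cycle of this graph is a \emph{strict cycle}. We identify it with the partial assignment that gives each of its agents the object he points to. Distinct strict cycles are disjoint, and every strict profile has one.

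A \emph{braid} is the following strict rule for $n=m=3$. The objects are labelled $o_1,o_2,o_3$, and agent $i$ is called the broker of $o_i$. The two assignments in which no agent $i$ receives $o_i$ are the \emph{rotations}. If the first choices are distinct, everyone receives his first choice. Otherwise some object $o_h$ is \emph{contested}, that is, ranked first by at least two agents. If only one agent other than $h$ ranks it first, select the rotation that gives it to him. If both do, select the rotation that $h$ prefers. Finally, the two agents who do not hold $o_h$ swap their objects if this is a Pareto improvement.

\begin{fact}[Pycia and \"Unver~\cite{PU}; Bade~\cite{Bade}]\label{f:structure}
If a good rule $f$ is not a braid, then it has a control structure such that $f(P)$ contains every strict cycle at $P$, for every strict profile $P$.
\end{fact}

If there is a broker and only one owner, that owner always receives his first choice, so we may declare him the owner of $e$ too. We therefore assume that \emph{a control structure with a broker has at least two owners}.

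Let $u_o$ be the unit vector of object $o$ in $\RR^O$. Fix real numbers $\xi_{io}$ that are algebraically independent over $\mathbb{Q}$. The \emph{vector} of a class $C$ of agent $i$ is $\sum_{o\in C}\xi_{io}u_o$.

\begin{fact}[Edmonds~\cite{Edmonds}]\label{f:generic}
A family of unit vectors and class vectors, with at most one class vector per agent, is linearly independent if and only if the supports of its members have a system of distinct representatives.
\end{fact}

Suppose that a subspace $U$ is spanned by unit vectors and by class vectors of distinct agents other than $i$. Applying Fact~\ref{f:generic} to a basis chosen among them gives
\begin{equation}\label{eq:generic}
\text{the vector of $i$'s class $C$ lies outside $U$}
\iff u_o\notin U\text{ for some }o\in C .
\end{equation}

\section{Results}

The extension has two phases. The first follows the given rule for as long as there is a strict cycle. The second is a trading procedure that handles ties and depends only on the control structure reached at that point. We begin with this procedure, then treat braids, and then join the two phases.

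\paragraph{The trading procedure}
Fix a control structure. Order the objects linearly, with $e$ smallest if there is a broker. For each owned object, fix a list of all non-brokers that begins with its owner.

A \emph{state} consists of a set $A$ of \emph{active} agents, a set $T\subseteq O$ of \emph{slots} with $|T|\ge|A|$, and the span $W$ of the vectors of the classes promised so far. Initially $A=N$, $T=O$ and $W=\{0\}$. We maintain
\begin{equation}\label{eq:sum}
\RR^O=W\oplus\spn\{u_t:t\in T\}.
\end{equation}
Write $\bar v$ for the component of $v$ in the second summand. For $v\notin W$, the \emph{pivot} of $v$ is the largest slot at which $\bar v$ is nonzero. In a state with $A\ne\emptyset$ we form the following graph.
\begin{itemize}
\item Each slot other than $e$ points to the first active agent on its list. The slot $e$ points to the broker.
\item Each active non-broker \emph{demands} his best class whose vector is outside $W$. The broker, if active, demands his best class whose vector is outside $W+\RR u_e$. Each active agent points to the pivot of the vector he demands.
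\item As an exception, a broker who is the only active agent is treated as a non-broker, and all slots point to him.
\end{itemize}
Demands exist by~\eqref{eq:generic}, since the subspaces involved are proper. So the graph has a cycle. To \emph{clear} a cycle, promise its agents the classes they demand, add the corresponding vectors to $W$, and remove its agents from $A$ and its slots from $T$. We repeat until $A$ is empty.

Outside the exceptional case, $e$ is the only slot that points to the broker, so the two leave together. Since $e$ is smallest, a vector outside $W$ has pivot $e$ exactly when it lies in $W+\RR u_e$.

\begin{lemma}\label{l:pivot}
Clearing a cycle preserves~\eqref{eq:sum}. A vector whose pivot is not on the cycle remains outside $W$ and keeps its pivot. The final promises do not depend on the order in which cycles are cleared.
\end{lemma}

\begin{proof}
Let $L$ be the set of slots on the cycle. For $s\in L$, let $v_s$ be the vector with pivot $s$ that is demanded on the cycle. The vectors $\bar v_s$ for $s\in L$ and $u_t$ for $t\in T\setminus L$ form a triangular basis of $\spn\{u_t:t\in T\}$. This proves the first claim.

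Let $v$ have pivot $t\notin L$. Go through the slots $s\in L$ with $s<t$ in decreasing order, and cancel coordinate $s$ of $\bar v$ by subtracting a multiple of $\bar v_s$. The result is supported on $T\setminus L$ and is unchanged at $t$ and above. This proves the second claim.

Now $W$ only grows, and a slot keeps pointing to the same agent while he is active. Hence an agent keeps his demand and his pointer until the slot he points to is removed, and clearing one cycle leaves every other cycle intact. Two cycles can therefore be cleared in either order with the same result. The last claim follows by induction on $|A|$.
\end{proof}

The $n$ promised vectors are independent, so by Fact~\ref{f:generic} some assignment keeps all promises. Let $G(R)$ be one, found by a fixed matching algorithm. Fact~\ref{f:generic} also gives:
\begin{equation}\label{eq:received}
\begin{gathered}
\text{if $i$ receives $o$, then $u_o$ is outside the span}\\
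\text{of the vectors promised to the other agents.}
\end{gathered}
\end{equation}
The pivot of $v$ is the least $t\in T$ with $v\in W+\spn\{u_s:s\in T,\ s\le t\}$. Thus every test in the procedure is a bipartite matching problem. In particular, $G$ runs in polynomial time and does not depend on the numbers $\xi_{io}$.

In Example~\ref{ex} with $a<b<c$, agents $1$ and $3$ first clear the slots $c$ and $a$. Agent $2$ then demands $\{c\}$, whose pivot is now his own slot $b$. The outcome is $(b,c,a)$.

\begin{lemma}\label{l:G}
The rule $G$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is Pareto optimal.
\item $G(R)$ contains every strict cycle at $R$.
\item If $e$ is the unique first choice of a non-broker, then the broker does not receive $e$.
\item It is weakly group strategyproof.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Order the agents by the time at which they leave, with the broker last in his cycle. Unless the broker is the only active agent, some agent on his cycle demands a vector with pivot $e$, and this vector together with $W$ spans $W+\RR u_e$. Hence, for every agent, the vectors of all classes better than his promised class lie in the span of his predecessors' vectors. By Fact~\ref{f:generic}, the promises are those of serial dictatorship in this order.

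(ii) A non-broker on a strict cycle initially demands the singleton he points to. A broker who points to $o$ on a strict cycle demands $\{o\}$ or $\{o,e\}$, and the pivot is $o$ in both cases. So the cycle can be cleared first. If it contains the broker, another of its agents is promised $\{e\}$, and the broker must receive $o$.

(iii) We prove a stronger statement.
\begin{quote}
$(*)$ If a non-broker points to $e$ in a state with subspace $W$, then the object $o$ that the broker finally receives satisfies $u_o\notin W+\RR u_e$.
\end{quote}
That non-broker stays active until $e$ is removed. So the broker is not alone when this happens, and the cycle that removes $e$ contains a non-broker whose vector has pivot $e$. Thus $W+\RR u_e$ lies in the span of the vectors promised to non-brokers, and~\eqref{eq:received} gives $(*)$. Part (iii) is the case of the initial state.

(iv) Suppose that all members of $S$ strictly gain when the true profile $R$ is changed to $R'$. Clear cycles that avoid $S$ for as long as possible. These steps are valid at both profiles. Let $W$ be the subspace reached. At $R$ there is now a cycle $Z$, and it meets $S$.

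Suppose that $Z$ contains an agent $i\in S$ who acts as a non-broker. At $R'$ he receives an object $o$ with $u_o\notin W$, by~\eqref{eq:received}. By~\eqref{eq:generic}, the vector of his true class containing $o$ is outside $W$. The class he obtains on $Z$ is therefore at least as good, a contradiction.

So the broker is the only member of $S$ on $Z$, and an agent outside $S$ points to $e$. By $(*)$, the broker's object $o$ at $R'$ satisfies $u_o\notin W+\RR u_e$. By~\eqref{eq:generic}, his class on $Z$ is again at least as good as $o$, a contradiction.
\end{proof}

By \emph{RSD from $W$} we mean that the active agents, in uniformly random order, each choose their best class whose vector is outside the span of $W$ and the earlier choices. For $W=\{0\}$ this is RSD, by Fact~\ref{f:generic}. In the next lemma, ownership, brokerage and the lists refer to roles.

\begin{lemma}\label{l:sym}
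Start from any state that the procedure can reach, and place the active agents in the active roles uniformly at random. Then their classes are distributed as under RSD from $W$.
\end{lemma}

\begin{proof}
We use induction on the number $r$ of active agents. The claim is clear for $r\le1$, so let $r\ge2$.

An agent's \emph{target} is the role to which his pivot points. His demand and his target depend on his role only through whether he is the broker. A \emph{pattern} is a placement of a nonempty set $J$ of active agents in distinct active roles such that these agents form a union of cycles. Its \emph{sign} is $(-1)^{\gamma+1}$, where $\gamma$ is the number of cycles. The patterns contained in a full placement correspond to the nonempty subsets of its cycles, so their signs sum to $1$. Hence the distribution of the classes equals
\begin{equation}\label{eq:IE}
\sum_{\text{patterns }Y}\operatorname{sign}(Y)\,\Pr[Y]\,\mathcal{D}_Y,
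\end{equation}
where $\mathcal{D}_Y$ is the distribution conditional on $Y$, and $\Pr[Y]=(r-|J|)!/r!$. Conditional on $Y$, the remaining agents fill the remaining roles uniformly. By Lemma~\ref{l:pivot} and induction, $\mathcal{D}_Y$ gives the agents of $J$ their demands and continues with RSD from the enlarged subspace.

Group the patterns by $J$ and by which agent of $J$, if any, is the broker. Within a group, the demands, the targets, $\Pr[Y]$ and $\mathcal{D}_Y$ are constant. In a nonempty group the targets are distinct, and they are exactly the roles that $J$ occupies. Map each agent to the occupant of his target. This identifies a group without the broker with the set of all permutations of $J$. It identifies a group with broker $b$ with the set of permutations that send $a$ to $b$, where $a\ne b$ is the agent of $J$ who points to $e$. Exchanging two unconstrained images reverses the sign. So only two kinds of groups contribute to~\eqref{eq:IE}, each consisting of one pattern of sign $+1$.
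\begin{itemize}
\item $J=\{a\}$, where $a$ as a non-broker does not point to $e$. The probability is $1/r$, and $\mathcal{D}_Y$ is RSD from $W$ conditional on $a$ being first.
\item $J=\{a,b\}$, where $a$ as a non-broker points to $e$ and the broker is any $b\ne a$. The probability is $1/(r(r-1))$. Since $a$'s vector and $W$ span $W+\RR u_e$, the distribution $\mathcal{D}_Y$ is RSD from $W$ conditional on $a$ being first and $b$ second.
\end{itemize}
These terms add up to RSD from $W$.
\end{proof}

\paragraph{Braids}
A braid has no owners, and we extend it directly.

\begin{lemma}\label{l:braid}
Every braid has an extension $B$ that is Pareto optimal, weakly group strategyproof and RSD-equivalent.
\end{lemma}

\begin{proof}
Let $M_i$ be the best class of $i$, and call $i$ \emph{satisfied} if he receives an object of $M_i$. Let $\rho_i$ be the rotation that $i$ prefers, or a fixed rotation if he is indifferent. Call $i$ \emph{averse} if $M_i=O\setminus\{o_i\}$. The rule $B$ uses the first case that applies.
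\begin{enumerate}[label=(B\arabic*)]
\item If some agent is averse, run serial dictatorship with the averse agents first, in index order within each of the two groups.
\item If all agents can be satisfied, choose an assignment that satisfies them.
\item If $M_i=\{o_h\}$ for at least two agents $i$, proceed as in the braid with contested object $o_h$. Here only unique first choices count as first choices, and $h$'s preferred rotation is $\rho_h$.
\item Otherwise, by Hall's theorem, some $o_w$ is in no best class. Choose $\rho_w$.
\end{enumerate}
Whenever the agents are named $w,h,x$, let $D$ be the rotation
\[
w\mapsto o_h,\qquad h\mapsto o_x,\qquad x\mapsto o_w .
\]
In (B4), $w$ is not averse, so $M_w=\{o_h\}$ for some $h\ne w$, and $\rho_w=D$. Since $M_h\ne\{o_h\}$, we have $o_x\in M_h$ and $o_x\succ_h o_w$. Thus $D$ is the only assignment that satisfies both $w$ and $h$. In (B3), the holder of the contested object has his unique first choice, and the other two objects are divided efficiently. It follows that $B$ is Pareto optimal. It extends the braid because only (B2) and (B3) occur at strict profiles. We also note that in (B1) the first two agents are satisfied, and that all three are satisfied if at least two are averse.

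\medskip\noindent\emph{Three observations.}
Suppose that nobody is averse and that $M_w=\{o_h\}$ with $w\ne h$. Let $x$ be the third agent.
\begin{enumerate}[label=(\alph*)]
\item Agent $h$ does not receive $o_h$.
\item If $\rho_h=D$, then $w$ receives $o_h$.
\item If $o_x\succ_h o_w$, then the outcome is $D$.
\end{enumerate}
All three are immediate in (B2). In (B3) and (B4), $h$ could obtain $o_h$ only by a swap. The contested object would then differ from $o_h$, so the partner in the swap would be $w$, who would lose by it. This proves (a).

Now let $\rho_h=D$, so that $o_x\succsim_h o_w$. In (B3), either $o_h$ is contested, or $o_x$ is contested by $h$ and $x$. Either way $D$ is selected. In (B4), the object in no best class cannot be $o_x$, since this would imply $M_h=\{o_h\}$. So it is $o_w$, and again $D$ is selected. Agent $w$ never swaps $o_h$ away, which proves (b). In (c), $h$ does not swap either.

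\medskip\noindent\emph{Strategyproofness.}
Let $y$ be an agent who is not satisfied when truthful. Then $y$ is not averse.

Suppose first that another agent is averse. Non-averse reports of $y$ leave the order in (B1) unchanged, so they do not help. An averse report gives $y$ an object that is compatible with satisfying both other agents. Truthful reporting gives him at least as good an object.

Suppose from now on that no other agent is averse. We claim that if an averse report gives $y$ the object $o$, then so does a report with unique first choice $o$. Let $(y,p,q)$ be the order used under the averse report. If $q$ is satisfied there, then (B2) applies to the new report and gives $o$ to $y$. If not, Hall's theorem leaves two possibilities.
\begin{itemize}
\item $M_p=M_q=\{o_y\}$. Then (B3) selects $\rho_y$, which gives $o$ to $y$.
\item $o_y\notin M_p\cup M_q$. Let $o'$ be the object other than $o$ and $o_y$. Agent $p$ received it, so $o'\in M_p$. The new report leads to (B3) or (B4). In (B4), $\rho_y$ is selected. In (B3), if $o'$ is contested, the selected rotation gives $o'$ to another agent and hence $o$ to $y$. If $o$ is contested, then $y$'s only rival is $q$. If $o=o_q$, then $y$ wins. If $o=o_p$, then $\rho_p$ gives $o'=o_q$ to $p$ and hence $o$ to $y$.
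\end{itemize}
Agent $y$ does not swap his unique first choice away, so the claim holds.

It remains to consider non-averse reports, for which (a)--(c) apply. If the true profile falls under (B4), then $y=x$ and $o_x\succ_h o_w$, so by (c) he cannot change the outcome. Otherwise it falls under (B3). Name the agents so that $o_h$ is contested and $D$ is selected. Then $y\in\{x,h\}$.

Let $y=x$. If $o_x\succ_h o_w$, then (c) applies. Otherwise $h$ is willing to swap, so $x$ obtains a best object among $o_x$ and $o_w$. As he is not satisfied, $M_x=\{o_h\}$. Hence $\rho_h=D$, and by (b) he cannot obtain $o_h$.

Let $y=h$. By (a) he cannot obtain $o_h$. So he can gain only if $o_w\succ_h o_x$ and no swap took place, which means that $o_w\succ_x o_x$. Since $\rho_h\ne D$, we have $M_x\ne\{o_h\}$. Since $x$ is not averse, it follows that $M_x=\{o_w\}$. Now $\rho_w=D$, and (b), applied to $(x,w,h)$ in place of $(w,h,x)$, shows that $x$ keeps $o_w$.

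\medskip\noindent\emph{Coalitions.}
Two agents can be unsatisfied only in (B3), and they are then $h$ and $x$. Suppose that both strictly gain from a joint misreport. Each must obtain something better than his object in $D$. By Pareto optimality, one of them must obtain $o_h$. If $h$ does, then $x$ obtains $o_x$. Neither report is then averse, which contradicts (a). If $x$ obtains $o_h$, then $h$ gains by obtaining $o_w$. As in the previous paragraph, this implies that $M_x=\{o_w\}$ and that $x$ was already satisfied, a contradiction.

\medskip\noindent\emph{Random roles.}
We compare the six placements with the six orders. If everyone can be satisfied, there is nothing to prove. Three cases remain.

First, suppose that no two agents have the same unique first choice. Then some object $o$ is in no best class. In each order, the last agent receives $o$ and the others are satisfied. Now fix the broker of $o$. Nobody else can be averse. Under (B1) or (B4), his preference determines which of the other two roles receives $o$, and the remaining two agents are satisfied. So each agent receives $o$ in two placements, as required.

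Second, suppose that all three agents have the unique first choice $o$. The welfare vector is that of the order (winner of $o$, broker of $o$, remaining agent). Each order arises from one placement.

Third, suppose that exactly two agents $p,q$ have the unique first choice $o$, and let $z$ be the third agent. The orders $zpq$ and $pzq$ give the same welfare vector, and so do $zqp$ and $qzp$. The two placements in which $z$ brokers $o$ give the welfare vectors of $zpq$ and $zqp$, under either (B1) or (B3). For the other four placements, pretend for the moment that (B3) is used. When $q$ brokers $o$, agent $p$ wins, and the two placements give $q$ and $z$ the two possible divisions of the other objects before the swap. This yields the welfare vectors of $pqz$ and $pzq$. Likewise, the placements in which $p$ brokers $o$ yield those of $qpz$ and $qzp$. Among these four placements, (B1) is actually used only if $M_z=\{o,o'\}$ for some $o'\ne o$ and $z$ brokers the third object. In these two placements, (B3) would give $o'$ to $z$ and yield the welfare vectors of $pzq$ and $qzp$. Case (B1) yields the same pair.
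\end{proof}

\paragraph{Joining the two phases}
Let $f$ be good and let $\sigma$ be a partial assignment. We define a strict rule $f_\sigma$ for the agents outside $N_\sigma$ and the objects outside $O_\sigma$. Given their rankings, append $O_\sigma$ at the bottom of each, let every $i\in N_\sigma$ rank $\sigma(i)$ first, and apply $f$. The outcome contains $\sigma$. Otherwise, imposing $\sigma$ and moving the displaced agents outside $N_\sigma$ to vacant objects outside $O_\sigma$ would be a Pareto improvement. The rule $f_\sigma$ returns the rest of the outcome.

The rule $f_\sigma$ inherits Pareto optimality and group strategyproofness. By monotonicity, the unspecified parts of the rankings do not matter, and $(f_\sigma)_\tau=f_{\sigma\cup\tau}$. Write $R^\sigma$ for the restriction of $R$ to the remaining agents and objects. Monotonicity also gives, for strict $P$,
\begin{equation}\label{eq:residual}
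\sigma\subseteq f(P)\quad\Longrightarrow\quad f(P)=\sigma\cup f_\sigma(P^\sigma).
\end{equation}

Call $\sigma$ \emph{forced} for $f$ at $R$ if $\sigma\subseteq f(P)$ for every strict profile $P$ in which the rankings of the agents of $N_\sigma$ refine their preferences in $R$. The other rankings in $P$ are arbitrary. By Fact~\ref{f:structure}, every union of strict cycles is forced.

\begin{lemma}\label{l:forced}
Let $f$ be good and let $\tau$ be forced for $f$ at $R$.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma$ is also forced, then $\tau\setminus\sigma$ is forced for $f_\sigma$ at $R^\sigma$.
\item If $\tau\ne\emptyset$ and $f$ is not a braid, then $\tau$ contains a strict cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both $\sigma$ and $\tau$ lie in the outcome of $f$ at any refinement of $R$, so $\tau\setminus\sigma$ involves only remaining agents and objects. Take a strict profile of the smaller problem that refines $R^\sigma$ for the agents of $\tau\setminus\sigma$. It equals $P^\sigma$ for some strict $P$ that refines $R$ on $N_\sigma\cup N_\tau$. Then $f(P)$ contains $\sigma\cup\tau$, and~\eqref{eq:residual} applies.

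(ii) For each $i\in N_\tau$, take a refinement that ranks $\tau(i)$ last in its class. Suppose that $O_\tau$ contains an owned object $o$, and let all agents outside $N_\tau$ rank $o$ first. The resulting strict profile has a strict cycle $Z$, and the outcome of $f$ contains both $Z$ and $\tau$. No agent outside $N_\tau$ is on $Z$, since he would receive $o$. Hence $Z\subseteq\tau$. Each agent $i$ on $Z$ points to $\tau(i)$ although it is last in its class. So $\tau(i)$ is his unique best permitted object in $R$, and $Z$ is a strict cycle at $R$.

The only other possibility is $\tau=\{(j,e)\}$. We can arrange that the broker points to an object whose owner $j'$ is not $j$. This is automatic if $j$ is the broker. Otherwise we are free to choose the broker's ranking, and there are at least two owners. If $j'$ ranks $e$ first, he receives $e$, a contradiction.
\end{proof}

For each good rule $f$ that is not a braid, fix a control structure as in Fact~\ref{f:structure} and a trading procedure $G_f$ for it. Define $\widehat f$ recursively, with the empty assignment as the outcome when there are no agents:
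\[
\widehat f(R)=
\begin{cases}
B(R)&\text{if $f$ is a braid, with $B$ from Lemma~\ref{l:braid}},\\
Z\cup\widehat{f_Z}(R^Z)&\text{if $f$ is not a braid and $Z$ is a strict cycle at $R$},\\
G_f(R)&\text{if $f$ is not a braid and $R$ has no strict cycle}.
\end{cases}
\]

\begin{lemma}\label{l:welldefined}
The outcome $\widehat f(R)$ does not depend on the choice of strict cycles. If $f$ is not a braid and $\sigma$ is a union of strict cycles at $R$, then $\widehat f(R)=\sigma\cup\widehat{f_\sigma}(R^\sigma)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a nonempty union of strict cycles and let $Z$ be one of them. We show that the recursion, after removing $Z$, can go on to remove exactly the rest of $\sigma$. By Lemma~\ref{l:forced}, the part $\tau$ of $\sigma$ that has not yet been removed stays forced. While it is nonempty, it contains a strict cycle of the current rule, provided that this rule is not a braid.

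To exclude braids, say that an agent can \emph{secure} an object if some report gives it to him whatever the others report. In a braid nobody can secure an object. Indeed, an agent receives his first choice if the first choices are distinct, and the other two can deny it to him by also ranking it first and suitably ranking the rest.

An owner under $f$ can secure each of his objects by ranking it first. He can still do so in each later rule in which he and the object remain. Since strict cycles are forced, no strict cycle can remove the object and leave him behind. So if $\tau$ contains an owner of $f$, he can secure an object. Otherwise $\tau$ consists of a single pair, that of the broker of $f$, who can secure his object because $\tau$ is forced. In both cases the current rule is not a braid.

Now use induction on $n$. If $Z$ and $Z'$ are distinct strict cycles, then after either first choice the recursion can reach $f_{Z\cup Z'}$. By induction, the choices after the first do not matter, so both outcomes agree. The formula for $\sigma$ follows.
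\end{proof}

\begin{theorem}\label{t:main}
Let $m\ge n$ and let $f$ be a Pareto optimal and group strategyproof strict rule. Then $\widehat f$ is a Pareto optimal and weakly group strategyproof extension of $f$. Its outcome can be computed in polynomial time with $O(nm^2)$ evaluations of $f$.
\end{theorem}

\begin{proof}
We use induction on $n$. By Lemma~\ref{l:braid} we may assume that $f$ is not a braid.

\medskip\noindent\emph{Extension.}
A strict profile $P$ has a strict cycle $Z$. By induction and~\eqref{eq:residual}, $\widehat f(P)=Z\cup f_Z(P^Z)=f(P)$.

\medskip\noindent\emph{Pareto optimality.}
If $R$ has no strict cycle, apply Lemma~\ref{l:G}(i). Otherwise let $Z$ be one. A Pareto improvement must leave the non-brokers on $Z$ with their unique first choices. If the broker is on $Z$, these include $e$, so he must keep his object too. The improvement would thus improve on $\widehat{f_Z}(R^Z)$, which is impossible by induction.

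\medskip\noindent\emph{Incentives.}
Suppose that all members of a nonempty coalition $S$ strictly gain by changing the true profile $R$ to $R'$. Choose such an example with $|S|$ minimal. A strict cycle at $R$ or $R'$ that avoids $S$ is a strict cycle at both. Removing it would give a counterexample with fewer agents. So every strict cycle at either profile meets $S$.

Suppose that $R'$ has a strict cycle $Z'$. It remains one if the members of $S$ outside $Z'$ revert to the truth, and the members on $Z'$ then still gain. By minimality, all of $S$ lies on $Z'$. If $R$ had a strict cycle, it would give some $i\in S$ his best permitted object, and he could not gain from the permitted object $Z'(i)$. Hence $\widehat f(R)=G_f(R)$. By Lemma~\ref{l:G}(ii), $G_f(R')$ contains $Z'$. So $S$ manipulates $G_f$, contrary to Lemma~\ref{l:G}(iv).

Suppose instead that $R'$ has no strict cycle, so that $\widehat f(R')=G_f(R')$. By Lemma~\ref{l:G}(iv), $R$ must have a strict cycle $Z$. A member of $S$ on $Z$ can gain only if he is the broker and receives $e$ at $R'$. The agent who points to $e$ on $Z$ receives his first choice at $R$, so he is not in $S$. Thus $e$ is still his unique first choice in $R'$. This contradicts Lemma~\ref{l:G}(iii).

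\medskip\noindent\emph{Computation.}
The recursion meets at most $n$ nonempty rules, and evaluating any of them takes one evaluation of $f$. For each such rule with at least two objects, and for all distinct objects $o,o'$, evaluate a profile in which everyone ranks $o$ first and $o'$ second. If $o$ is owned, its owner receives it for every $o'$. If $o$ is brokered, its recipient varies with $o'$, and the broker receives $o'$. The latter also holds for all three objects of a braid. These $O(m^2)$ evaluations therefore identify the control structure or the braid. All other steps take polynomial time.
\end{proof}

\begin{theorem}\label{t:rsd}
Under the assumptions of Theorem~\ref{t:main}, the extension $\widehat f$ is RSD-equivalent.
\end{theorem}

\begin{proof}
We use induction on $n$, and by Lemma~\ref{l:braid} we may assume that $f$ is not a braid. Fix the agents' preferences and draw their roles. A \emph{strict pattern} is a placement of a nonempty set of agents in which they form a union of strict cycles. With signs as in Lemma~\ref{l:sym},
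\[
1=\mathbf 1[\text{there is no strict cycle}]
+\sum_{\text{strict patterns }Y}\operatorname{sign}(Y)\,\mathbf 1[Y\text{ occurs}].
\]
When there is no strict cycle, $\widehat f$ and $G_f$ agree. Now condition on a strict pattern $Y$, and let $\sigma$ be the union of its cycles. Both rules carry out $\sigma$, and the remaining roles are filled uniformly. Under $\widehat f$, the classes of the remaining agents are distributed as under RSD on $O\setminus O_\sigma$, by Lemma~\ref{l:welldefined} and induction. Under $G_f$ we may clear the cycles of $\sigma$ first, which gives $W=\spn\{u_o:o\in O_\sigma\}$. By Lemma~\ref{l:sym} and Fact~\ref{f:generic}, the remaining classes again follow RSD on $O\setminus O_\sigma$.

The displayed identity now shows that the welfare vector has the same distribution under $\widehat f$ as under $G_f$. By Lemma~\ref{l:sym} for the initial state, this is its distribution under RSD.
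\end{proof}

\begin{corollary}
Let $m\ge n$. If a random rule for strict preferences is a lottery over Pareto optimal and group strategyproof strict rules, with weights that do not depend on the profile, then it has an ex post efficient and SD-strategyproof extension.
\end{corollary}

\begin{proof}
Replace each rule $f$ in the lottery by $\widehat f$. In every realization the outcome is Pareto optimal, and a truthful report gives an object at least as good as any other report does.
\end{proof}

We have shown that, for $m\ge n$, every trading cycles rule can accommodate ties while remaining efficient and strategyproof, and that the equivalence with RSD can be kept as well. The proof uses group strategyproofness of the given rule. We do not know whether Theorem~\ref{t:main} has an analogue for deterministic rules that are only strategyproof and Pareto optimal, or for all SD-strategyproof and ex post efficient random rules. We also do not settle the question of~\cite{ALR} whether some anonymous rule is SD-efficient and weakly SD-strategyproof on the full domain. RSD is not SD-efficient for $n\ge4$~\cite{BM}, so by Theorem~\ref{t:rsd} running our extensions with random roles does not produce such a rule.

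\end{document}
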